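# Weighted Completion Time with Incompatibility Cliques on Identical Machines: Nearly Tight Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scheduling on $m$ identical machines when the jobs are partitioned into cliques and the jobs of a clique must run on different machines. Jansen, Lassota, Maack and Pikies showed that the total completion time can then be minimized in polynomial time. We prove that their result does not extend to weighted jobs, even approximately. Unless P = NP, the total weighted completion time has no PTAS on two machines, and no approximation with a constant ratio below $33/32$ on four.

We also determine how the hardness depends on the size of the cliques. Fix $\delta\in(0,1]$ and let every clique have at most $\delta m$ jobs. Then a ratio of $1+\Omega(\delta^2)$ is NP-hard to achieve, while a randomized algorithm achieves expected ratio $1+O(\delta^2\log^2(2/\delta))$ in expected polynomial time. In contrast, the largest factor by which such cliques can raise the optimum is $1+\Theta(\delta)$. The hardness results assume that numbers are encoded in binary.

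## 1 Introduction

A computing service often has to keep related jobs apart, so that one failing processor cannot destroy all of them. If the processors are identical and all jobs matter equally, this precaution is free: it raises neither the optimal average completion time nor the complexity of finding a best schedule [11]. Usually, however, some jobs are more urgent than others. We ask how much of this conclusion survives when jobs have weights.

**Problem.** There are $m$ identical machines and a set $J$ of $n$ jobs. Job $j$ has a processing time $p_j$ and a weight $w_j$, both positive integers given in binary. The jobs are partitioned into cliques of at most $q\le m$ jobs each, and two jobs of the same clique are *mates*. A schedule is *feasible* if no two mates share a machine. The goal is a feasible schedule of minimum cost $\sum w_jC_j$. The problem is denoted $P|\text{cliques}|\sum w_jC_j$. We write $\mathrm{OPT}$ for its optimum and $\mathrm{OPT}_0$ for the optimum when the cliques are ignored.

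By Smith's rule [18], each machine should order its jobs by non-increasing *ratio* $\rho_j=w_j/p_j$. Put
$$K_{jk}=\min\{w_jp_k,\,w_kp_j\}=p_jp_k\min\{\rho_j,\rho_k\}.$$
Then $K_{jk}=\langle v_j,v_k\rangle$ for the functions $v_j=p_j\mathbf 1_{[0,\rho_j]}\in L^2(0,\infty)$. Let $v(X)=\sum_{j\in X}v_j$, and let $y_i$ be this sum over the jobs of machine $i$. The cost of a schedule is
$$\sum_jK_{jj}+\sum_{\{j,k\}\text{ on one machine}}K_{jk}\;=\;\frac12\sum_jK_{jj}+\frac12\sum_i\|y_i\|^2. \tag{1}$$
We call the second sum on the left the *pair cost*. By convexity,
$$\mathrm{OPT}\ge\mathrm{OPT}_0\ge\frac12\sum_jK_{jj}+\frac1{2m}\|v(J)\|^2. \tag{2}$$

**Related Work.** Without cliques, the problem is NP-hard on two machines [2]. It has an FPTAS for fixed $m$ [14], and Skutella and Woeginger [17] gave a PTAS for arbitrary $m$ by treating jobs with very different ratios separately. On unrelated machines it is APX-hard [10], and convex programming with independent rounding gives ratio $3/2$ [16].

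Incompatible jobs were introduced by Bodlaender, Jansen and Woeginger [1]. For cliques, also called bags, the makespan on identical machines has a PTAS [4] and an EPTAS [7]. The closest work is that of Jansen, Lassota, Maack and Pikies [11]. They solve $P|\text{cliques}|\sum C_j$ exactly and prove APX-hardness when assignment restrictions are added. For the weighted objective they give FPT algorithms, and they propose approximation and FPT approximation as directions for further work. To our knowledge, a PTAS for $P|\text{cliques}|\sum w_jC_j$ had not been ruled out.

**Results and Methodology.** Table 1 lists our results.

| Setting | Result | Theorem |
|---|---|---|
| $2\le q\le m$ | the supremum of $\mathrm{OPT}/\mathrm{OPT}_0$ is $1+\Theta(q/m)$ | 1 |
| $q\le\delta m$, $\delta$ fixed, $m$ in the input | randomized ratio $1+O(\delta^2\log^2(2/\delta))$ | 2 |
| any fixed $2\le q\le m$ | ratio $1+\Omega(q^2/m^2)$ is NP-hard | 11 |
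| $q=m=4$ | every constant ratio below $33/32$ is NP-hard | 12 |

*Table 1: Results for $P|\text{cliques}|\sum w_jC_j$. All hidden constants are absolute.*

Thus the problem has no PTAS unless P = NP, although it has one if we drop the weights, drop the cliques, or minimize the makespan instead. Since two machines suffice, an approximation scheme that is FPT in $m$ is excluded as well. Theorem 2 shows that the lower bound is tight up to a squared logarithm in the error term. Its constant is large, so it is informative only for small $\delta$.

Both bounds rest on the fact that jobs with very different ratios barely interact in the objective, although cliques can still link them. In Section 3 we use such links to encode constraint satisfaction problems. In Section 2 we solve each range of ratios separately and permute its machines at random. A job then meets a mate with probability at most $\delta$. The main work is to repair such a conflict for an average of $O(\delta\log^2(2/\delta))$ times the job's share of the cost. The two sections can be read independently.

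Several tools are borrowed. The separation by ratios follows [17], and the convex relaxation follows [16]. The layers in Lemma 4 combine ideas from [11] and [15]. Lemma 6 uses Minty's change of variables [13], which serves a similar purpose in optimal transport [5]. The repair uses the permutation Local Lemma [6, 8]. The reduction for Theorem 12 adapts one of Chakrabarty and Goel [3] for budgeted allocation.

## 2 Approximation Algorithms

First assign each clique to distinct machines uniformly at random, independently of the other cliques. By (1) and (2), the expected cost is at most
$$\sum_jK_{jj}+\frac1{2m}\|v(J)\|^2\le\frac32\mathrm{OPT}_0. \tag{3}$$
We improve on this standard bound for small cliques.

### 2.1 Repairing a Schedule That Ignores the Cliques

**Theorem 1.** *For $2\le q\le m$, the supremum of $\mathrm{OPT}/\mathrm{OPT}_0$ lies between $1+\lfloor q/2\rfloor/(4m)$ and $1+2(q-1)/m$.*

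*Proof.* If $2(q-1)>m$, the upper bound follows from (3). Otherwise take an optimal schedule without cliques and merge $q-1$ random disjoint pairs of machines. Merging $i$ and $i'$ costs $\langle y_i,y_{i'}\rangle\le(\|y_i\|^2+\|y_{i'}\|^2)/2$, which is at most $2\mathrm{OPT}_0/m$ in expectation. Keep the resulting starting times and reassign the jobs in order of these times. When a job starts, at most $m-q$ machines are busy and at most $q-1$ hold a mate. So some machine is available.

For the lower bound let $s=\lfloor q/2\rfloor$. Take $m-s$ jobs without mates and with $p_j=w_j=2$, and one clique of $2s$ jobs with $p_j=w_j=1$. Pairing up the short jobs shows $\mathrm{OPT}_0\le4m-s$. In a feasible schedule at least $s$ pairs of jobs share a machine, and each such pair has $K_{jk}\ge2$. Hence $\mathrm{OPT}\ge4m$. ∎

An algorithm with a nearly quadratic error must therefore be compared with a stronger lower bound than $\mathrm{OPT}_0$.

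### 2.2 An Algorithm with Nearly Quadratic Error

**Theorem 2.** *There is an absolute constant $C$ such that, for every fixed $\delta\in(0,1]$, instances with $q\le\delta m$ admit a randomized algorithm that runs in expected polynomial time and returns a feasible schedule of expected cost at most $(1+C\delta^2\log^2(2/\delta))\mathrm{OPT}$.*

The proof takes the rest of this section. Logarithms are binary, and $O_\delta(1)$ denotes a quantity bounded in terms of $\delta$. We may assume $m<n$. Using (3) for large $\delta$ and rounding $\delta$ up, we may also assume that $1/\delta\ge256$ is a power of two.

**Preprocessing.** Round every $p_j$ and $w_j$ up to $1+2\log(1/\delta)$ significant bits. This raises costs by a factor of at most $(1+\delta^2)^2$.

The *type* of $j$ is $(p_j,w_j)$, and its *cell* is $(\alpha,\beta)=(\lfloor\log p_j\rfloor,\lfloor\log w_j\rfloor)$. Its *level* is $u_j=\beta-\alpha$, and its *magnitude* is $a_j=2^{(\alpha+\beta)/2}$. A cell contains at most $\delta^{-4}$ types, and a level contains at most $\delta^{-4}$ ratios. Magnitudes of distinct cells of one level differ by a factor of at least two. By the definition of $K$,
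$$a_ja_k2^{-|u_j-u_k|/2}\le K_{jk}\le4a_ja_k2^{-|u_j-u_k|/2}. \tag{4}$$
Let $A_u$ be the total magnitude of the jobs of level $u$, and define
$$\ell_u=\frac1m\sum_{u'}2^{-|u-u'|/2}A_{u'},\qquad \bar c_j=\frac1m\sum_{k\in J}K_{jk},\qquad \tilde c_j=\frac1m\sum_{k\in J}\min\{K_{jk},\bar c_k\}.$$
From (2) and (4) we obtain
$$\tilde c_j\le\bar c_j\le4a_j\ell_{u_j},\qquad A_u\le m\ell_u,\qquad\sum_uA_u^2\le2m\,\mathrm{OPT},\qquad m\sum_u\ell_u^2\le72\,\mathrm{OPT}. \tag{5}$$
The last bound uses Young's convolution inequality and $\sum_{d\in\mathbb Z}2^{-|d|/2}<6$.

A job, and likewise its cell, is *small* if $a_j\le\delta^6\ell_{u_j}$, *huge* if $a_j>\delta^{-2}\ell_{u_j}$, and *large* otherwise. Each level has $O(\log(1/\delta))$ large cells.

Cut the levels into blocks of $\delta^{-2}$ consecutive levels. The small and large jobs of a block form a *window*. A random offset separates two levels at distance $d$ with probability at most $d\delta^2$. For the best offset we therefore have
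$$\sum_{\{j,k\}\text{ in different windows}}K_{jk}\le\sum_{d\ge1}4d\delta^22^{-d/2}\sum_uA_uA_{u+d}=O(\delta^2m)\,\mathrm{OPT}. \tag{6}$$
Let $\mathrm{OPT}_W$ be the optimal cost of a feasible schedule of the window $W$ alone. Let $\Lambda_W=m\sum\ell_u^2$, summed over the levels of its block. Then (1) and (5) give
$$\sum_W\mathrm{OPT}_W+\sum_{j\text{ huge}}K_{jj}\le\mathrm{OPT},\qquad\sum_{j\text{ huge}}\bar c_j\le4\delta^2\mathrm{OPT},\qquad\sum_W\Lambda_W\le72\,\mathrm{OPT}, \tag{7}$$
$$\sum_{j\in W}\bar c_j\le4\Lambda_W,\qquad\sum_{j\in W\text{ small}}K_{jj}\le4\delta^6\Lambda_W. \tag{8}$$

The quantities $\bar c_j$ and $\tilde c_j$ bound the cost of inserting a job.

**Lemma 3.** *A feasible partial schedule can be extended feasibly, in polynomial time,*

*(a) by a job $j$, raising the pair cost by at most $2\bar c_j$;*

*(b) by a set $R$ of jobs, raising the pair cost by at most $4\sum_{j\in R}\tilde c_j$, if scheduled jobs may be moved.*

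*Proof.* At least $m/2$ machines hold no mate of $j$. Averaging over them proves (a).

For (b), put each $j\in R$ in turn on such a machine, minimizing the sum of $\min\{K_{jk},\bar c_k\}$ over the jobs $k$ already there. This sum is at most $2\tilde c_j$. Mark those of these jobs $k$ that have $K_{jk}>\bar c_k$. At the end, remove all marked jobs and reinsert them using (a). Every surviving new pair, and every reinsertion, costs at most twice its term $\min\{K_{jk},\bar c_k\}$. ∎

**Scheduling one window.** We place the large jobs first. Throughout, we use that convex quadratic programs can be solved exactly in polynomial time [12].

**Lemma 4.** *For each window $W$, we can list in polynomial time placements of its large jobs, one of which extends to a feasible schedule of $W$ of cost at most $\mathrm{OPT}_W+O(\delta^2)\Lambda_W$.*

*Proof.* Consider an optimal schedule of $W$ and a job $j$ of level $u$. By Lemma 3(a), the pairs containing $j$ cost at most $8a_j\ell_u$. By (4), each machine thus holds at most $1+8\delta^{-6}$ large jobs of each level, and $O_\delta(1)$ large jobs in total. If $m\le m_0(\delta)$, for a constant chosen below, we list all placements.

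Otherwise, let the *configuration* $\kappa$ of a machine record its number $\kappa_t$ of jobs of each large type $t$. There are $O_\delta(1)$ configurations. Enumerate the numbers $m_\kappa$ of machines that use them, and drop configurations with $m_\kappa=0$. Over $x\ge0$, minimize $\sum_\kappa m_\kappa\|Y_\kappa\|^2$, where $Y_\kappa=\sum_{j\in W}x_{j\kappa}v_j/m_\kappa$, subject to
$$\sum_\kappa x_{j\kappa}=1,\qquad\sum_{j\in V\cap W}x_{j\kappa}\le m_\kappa\ \text{ for each clique }V,\qquad\sum_{j\text{ of type }t}x_{j\kappa}=m_\kappa\kappa_t\ \text{ for each large }t.$$
For the correct guess, convexity shows that the minimum is at most the value $\sum_i\|y_i\|^2$ of the optimal schedule.

Add equations that fix, for each $\kappa$ and each ratio, the total processing time of the small jobs. Together with the equations for large types, these are $N=O_\delta(1)$ *global* equations, and they determine every $Y_\kappa$. Move to a vertex of the resulting polytope.

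Without the global equations, the polytope is a product of integral transportation polytopes, one per clique. Hence every clique with a fractional job admits a nonzero perturbation that is feasible in both directions. More than $N$ such perturbations would have a nontrivial combination preserving the global equations. So at most $N$ cliques have fractional jobs. Each fractional job has at least two fractional variables and one equation of its own, and only $O_\delta(1)$ other constraints involve these variables. Thus only $O_\delta(1)$ jobs are fractional. Set them aside.

Split the jobs assigned to $\kappa$ into *layers* of at most $m_\kappa$ jobs. A large type $t$ needs at most $\kappa_t$ layers. The small jobs of each ratio are sorted by non-increasing length and cut into consecutive layers, all but the last being full. The jobs are now the edges of a bipartite multigraph between cliques and layers, of maximum degree at most $m_\kappa$. By König's edge colouring theorem, we can distribute them over $m_\kappa$ machines so that each machine gets at most one job per clique and per layer.

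Let $E$ contain a longest small job of $W$ for each ratio. A small job outside its first layer is no longer than the average job of the preceding layer. Hence $0\le y_i\le Y_\kappa+v(E)$ pointwise on the machines of $\kappa$. The jobs of $E$ at level $u$ have total magnitude at most $\delta^2\ell_u$. So, by (4) and (5), $\sum_i\|y_i\|^2$ exceeds the value of the program by at most
$$2\langle v(W),v(E)\rangle+m\|v(E)\|^2\le8\delta^2\Lambda_W+24\delta^4\Lambda_W.$$
Finally, insert the jobs that were set aside. Each costs at most $K_{jj}+2\bar c_j\le12\delta^{-4}\Lambda_W/m$, because it is not huge. For large enough $m_0(\delta)$, their total is at most $\delta^2\Lambda_W$. List the placement of the large jobs obtained from each guess. ∎

Put $g=48q$. Given a schedule of $W$, a *group* is a set of $g$ jobs of one cell that lie on distinct machines. Conflicts will be repaired by exchanges inside groups, so the ungrouped jobs must be cheap.

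**Lemma 5.** *In polynomial time we can sample a feasible schedule $\sigma_W$ of $W$, together with disjoint groups of small jobs, each group of a single type, such that*
$$\mathbb E[\mathrm{cost}(\sigma_W)]\le\mathrm{OPT}_W+O(\delta^2)\Lambda_W,\qquad\mathbb E\sum_{j\in W\text{ small, ungrouped}}\bar c_j=O(\delta)\Lambda_W.$$

*Proof.* For each listed placement, consider the fractional assignments $(x_{ji})$ of $W$ that agree with it on the large jobs and put at most one unit of each clique on each machine. Minimize
$$\Phi(x)=\frac12\sum_{j\in W}K_{jj}+\frac12\sum_i\Big\|\sum_{j\in W}x_{ji}v_j\Big\|^2+\sum_{j\in W\text{ small}}K_{jj}\sum_ix_{ji}^2,$$
and keep the best solution $x$. Lemma 4 and (8) give $\Phi(x)\le\mathrm{OPT}_W+O(\delta^2)\Lambda_W$.

On each clique, $x$ is a convex combination of injective assignments. Sample one of these independently for each clique. Two distinct jobs $j,k$ are then both on machine $i$ with probability at most $x_{ji}x_{ki}$. So the expected cost is at most $\Phi(x)+\sum_{j\in W\text{ small}}K_{jj}$, which proves the first bound.

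Next we show that most small jobs are spread thinly. Let
$$f_i(\rho)=\sum_{k\in W}x_{ki}p_k\min\{\rho,\rho_k\}.$$
Put $r=q+4g=193q\le m$, and let $I(\rho)$ be a set of $r$ machines with the smallest values $f_i(\rho)$. For a small job $j$ we have $\partial\Phi/\partial x_{ji}=p_jf_i(\rho_j)+2K_{jj}x_{ji}$. The clique of $j$ has a tight constraint on at most $q$ machines, so at least $4g$ machines $i'\in I(\rho_j)$ are not tight. If $i\notin I(\rho_j)$ and $x_{ji}>x_{ji'}$, then moving mass from $i$ to $i'$ would decrease $\Phi$. Therefore
$$x_{ji}\le\frac1{4g}\qquad\text{for all small }j\text{ and all }i\notin I(\rho_j). \tag{9}$$

Let $\lambda_j=\sum_{i\in I(\rho_j)}x_{ji}$ be the remaining mass. To bound it, compare
$$B(\rho)=\sum_{j\in W}\lambda_jp_j\min\{\rho,\rho_j\}\qquad\text{with}\qquad F(\rho)=\min_{|I|=r}\sum_{i\in I}f_i(\rho).$$
Both functions are concave and piecewise linear. At any point $\rho_0$, the slope of $B$ drops by exactly as much as that of $\sum_{i\in I(\rho_0)}f_i$. This last function lies above $F$ and touches it at $\rho_0$, so the slope of $F$ drops by at least as much. Hence $F-B$ is concave. It vanishes at $0$ and is eventually constant, so it is nonnegative. Thus $B\le F\le\frac rm\sum_if_i$, and
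$$\sum_{j\in W}\lambda_j\bar c_j=\frac1m\sum_{k\in J}p_kB(\rho_k)\le\frac rm\sum_{j\in W}\bar c_j=O(\delta)\Lambda_W. \tag{10}$$

It remains to form the groups. Fix a small type with $N$ jobs and ratio $\rho$, and put $H=\lceil N/(2g)\rceil$. Exclude from grouping its jobs on machines of $I(\rho)$, and all but $H$ of its jobs on every other machine. Let $D$ be the number of excluded jobs.

The number $N_i$ of jobs of this type on a machine $i\notin I(\rho)$ is a sum of indicators that are pairwise independent or mutually exclusive. By (9), $\operatorname{Var}N_i\le\mathbb EN_i\le N/(4g)$. The inequality $(z-t)_+\le z^2/(4t)$ with $t=N/(4g)$ gives $\mathbb E(N_i-H)_+\le g\,\mathbb EN_i/N$. Hence $\mathbb ED\le g+\sum\lambda_j$, where the sum is over the type.

If $N-D\ge gH$, take $g\lfloor(N-D)/g\rfloor$ of the remaining jobs and sort them by machine. Dealing them cyclically into $\lfloor(N-D)/g\rfloor\ge H$ sets produces groups. Otherwise $N<2D+2g$, and we form no groups. In both cases at most $2D+2g$ jobs stay ungrouped, which is at most $4g+2\sum\lambda_j$ in expectation.

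Jobs of one type have the same value $\bar c_j$. Taking one job from each small type of level $u$, these values sum to at most $\delta^{-4}\cdot8\delta^6\ell_u^2$. Together with (10) and $g\le48\delta m$, this proves the second bound. ∎

**Groups of large jobs.** Fix the schedules $\sigma_W$, ordered by Smith's rule. For $j\in W$, let $S_j$ be the total processing time before $j$ on its machine in $\sigma_W$, and let $T_j$ be the total weight after it. The pairs containing $j$ cost $c_j=w_jS_j+p_jT_j$. Call a large job *crowded* if $c_j>16\tilde c_j$. When two jobs are *exchanged*, each takes the machine and the position of the other.

**Lemma 6.** *We can compute disjoint groups of uncrowded large jobs, and charges $s_j\ge0$ for all grouped jobs, small or large, with the following properties.*

*(a) Exchanging any disjoint pairs, each inside a group, raises the total cost of the schedules $\sigma_W$ by at most the sum of the charges of the exchanged jobs.*

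*(b) The sum of all charges, plus the sum of $\tilde c_j$ over the ungrouped uncrowded large jobs, is $O(\delta\log^2(1/\delta))\,\mathrm{OPT}$.*

*Proof.* Small jobs get charge zero, since exchanging jobs of one type changes no cost. For a large cell $Z=(\alpha,\beta)$, let $\tilde c_Z=\max_{j\in Z}\tilde c_j$. For its uncrowded jobs define
$$\xi_j=\Big(\frac{w_j}{2^\beta},\frac{p_j}{2^\alpha}\Big)\in[1,2]^2,\qquad\eta_j=\frac{(2^\beta S_j,\,2^\alpha T_j)}{16\tilde c_Z}\in[0,1]^2,\qquad z_j=2\xi_j-\eta_j\in[1,4]^2.$$
A job in a group $G\subseteq Z$ gets the charge $s_j=2\tilde c_Z\max_{k,k'\in G}|z_k-z_{k'}|^2$.

For (a), let $\Delta p_j$, $\Delta w_j$ and $\Delta\xi_j$ be the changes at the position of $j$, taken to be zero if its type does not change. Write $j\prec k$ if $j$ precedes $k$ on a machine of some $\sigma_W$. The cost changes by
$$\sum_j(S_j\Delta w_j+T_j\Delta p_j)+\sum_{j\prec k}\Delta p_j\Delta w_k.$$
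For $j\prec k$ we have $p_jw_k=K_{jk}$, and so $\Delta p_j\Delta w_k\le\frac12K_{jk}(|\Delta\xi_j|^2+|\Delta\xi_k|^2)$. The second sum is thus at most $\frac12\sum_jc_j|\Delta\xi_j|^2$. Consequently, an exchanged pair $j,k\in Z$ with $\xi=\xi_k-\xi_j$ and $\eta=\eta_k-\eta_j$ contributes at most
$$16\tilde c_Z\langle\xi,\xi-\eta\rangle\le4\tilde c_Z|2\xi-\eta|^2=4\tilde c_Z|z_k-z_j|^2\le s_j+s_k.$$

For (b), we group jobs whose points $z_j$ are close. Cut $[1,4]^2$ into $4^k$ equal squares, where $n\le4^k<4n$, and number them along the Hilbert curve. Let $t_j\in[0,1]$ be the number of the square of $z_j$, divided by $4^k$. Consecutive squares are adjacent at every scale, so $|z_j-z_{j'}|^2=O(|t_j-t_{j'}|+1/n)$.

Scan the uncrowded jobs of $Z$ by increasing $t_j$, and append each to a queue for its machine. Whenever $g$ queues are nonempty, remove their first jobs and make them a group. This empties the newest queue, so there are never more than $g$ nonempty queues.

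Let $\nu$ be the largest number of scanned jobs on one machine. Let $\theta_i$ be the scan position at which group $i$ is formed, with $\theta_i=0$ for $i\le0$. Every group takes a job from every nonempty queue. So the jobs of group $i$ have $t_j\in[\theta_{i-\nu},\theta_i]$, and these intervals have total length at most $\nu$. At most $g\nu$ jobs remain in the queues. Hence $Z$ contributes $O(g\nu\tilde c_Z)$ to the quantity in (b).

Let $Z$ have level $u$ and magnitude $a$. By (4) we have $(\nu-1)a^2\le16\tilde c_Z$, and by (5) we have $\tilde c_Z\le4a\ell_u$. Therefore $\nu\tilde c_Z\le\tilde c_Z+256\ell_u^2$. Since $a\le\delta^{-2}\ell_u$, the same inequalities give
$$\tilde c_Z\le4\sum_{u'}\ell_{u'}\min\{\delta^{-2}2^{-|u-u'|/2}\ell_u,\ \ell_{u'}\}.$$
Sum the right side over $u$. Use the second term of the minimum for $|u-u'|\le4\log(1/\delta)$, and the first term otherwise. By Cauchy–Schwarz and a geometric series, the result is $O(\log(1/\delta))\sum_u\ell_u^2$. Each level has $O(\log(1/\delta))$ large cells, so the total over all cells is $O(g\log^2(1/\delta))\sum_u\ell_u^2$. Now (b) follows from (5). ∎

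**Merging the windows.** For independent uniformly random bijections, an event is *atomic* if it is a conjunction of conditions $\pi(x)=y$. Two atomic events are *related* if they involve a common element $x$, or a common element $y$, of the same bijection.

**Proposition 7** (Harris and Srinivasan [8])**.** *Let $\mathcal B$ be a set of atomic bad events, and let $d(E)$ be the number of bad events related to $E$. Suppose that $\Pr[B](1+\gamma)^{d(B)}\le\gamma$ for some $\gamma>0$ and all $B\in\mathcal B$. Then the Swapping Algorithm finds bijections that avoid $\mathcal B$, after an expected number of at most $\gamma|\mathcal B|$ resamplings. Every atomic event $E$ holds in its output with probability at most $\Pr[E](1+\gamma)^{d(E)}$.*

Fix all groups, and split each into two halves of size $h=24q$. Permute the machines of each $\sigma_W$ uniformly and independently. Let $\sigma$ be the combined assignment, which need not be feasible. A *pairing* $\mu$ is a perfect matching between the two halves of every group. It gives each grouped job an alternative machine $\tau(j)=\sigma(\mu(j))$.

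**Lemma 8.** *For every $\sigma$, we can sample in expected polynomial time a pairing such that grouped mates have distinct machines under $\tau$, and any $f$ prescribed disjoint pairs all occur with probability at most $(4/h)^f$.*

*Proof.* Jobs of one group always have distinct machines under $\tau$. A bad event consists of two pairs, from different groups, that send two mates to the same machine. It has probability $h^{-2}$.

At most one pair sends a given job to a given machine. So a pair lies in at most $2q$ bad events, a job lies in at most $2qh$, and $d(B)\le8qh=h^2/3$. As $e^{2/3}<2$, Proposition 7 applies with $\gamma=2/h^2$. An event $E$ prescribing $f$ pairs has $\Pr[E]\le(e/h)^f$ and $d(E)\le fh^2/6$. Its probability in the output is at most $(e^{4/3}/h)^f\le(4/h)^f$. ∎

Performing all these exchanges would be too expensive, so we perform only those that conflicts force. A *unit* is a pair of $\mu$ or a single ungrouped job of a window. First *activate* the unit of every job $j$ that has a mate $k$ with $\sigma(k)=\sigma(j)$. Then repeatedly activate the unit of every job $j$ that has an active grouped mate $k$ with $\tau(k)=\sigma(j)$.

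When this process stops, exchange the active pairs and delete the active ungrouped jobs. The resulting partial schedule is feasible. The first rule excludes conflicts between inactive jobs, Lemma 8 excludes conflicts between active jobs, and the second rule excludes the mixed case.

**Lemma 9.** *Over the choice of the machine permutations and of $\mu$, each job is active with probability at most $38\delta$. Two jobs of different windows share a machine in the partial schedule with probability at most $25/m$.*

*Proof.* Suppose that $j\in W$ is active. Trace the causes of its activation backwards until a job outside $W$ appears. This must happen, because $\sigma_W$ is feasible. We obtain a sequence
$$j=k_0,\ j_0,\ k_1,\ j_1,\ \dots,\ k_t,\ j_t,\ k_{t+1}$$
with the following properties:

- The jobs $k_i$ and $j_i$ lie in one unit of $W$ and may be equal. These units are distinct.
- Each $k_{i+1}$ is a mate of $j_i$, and $\tau(k_{i+1})=\sigma(j_i)$ for $i<t$.
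- The job $k_{t+1}$ is outside $W$, and $\sigma$ or $\tau$ sends it to $\sigma(j_t)$.

We take a union bound over such sequences. By Lemma 8, each required pair contributes a factor $4/h$.

Either $j_0=j$, or $j_0$ is one of $h$ possible partners of $j$. This contributes a factor $1+h\cdot4/h=5$.

For $i<t$, there are at most $q$ choices of $k_{i+1}$. Its partner must be the job of its group on the machine of $j_i$. There is at most one such job, and it does not depend on the permutation of $W$. There are then two choices of $j_{i+1}$. So each such step contributes at most $2q\cdot4/h=1/3$.

Finally, there are at most $q$ choices of $k_{t+1}$. Under $\sigma$, this job or its partner must share a machine with $j_t$. For any fixed job outside $W$, this has probability $1/m$. The last step thus contributes at most $5q/m$.

The total is at most $5\cdot\sum_{t\ge0}3^{-t}\cdot5q/m\le38\delta$. For the second claim, each of the two jobs uses its own machine under $\sigma$ or that of its partner. The same count gives $5\cdot5/m$. ∎

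*Proof of Theorem 2.* Let $R$ be the set of deleted jobs. Complete the partial schedule by inserting $R$ and the huge jobs using Lemma 3(b).

We evaluate each window with the positions of $\sigma_W$ retained, which can only overestimate its cost. An exchange changes the length and the weight at a position by a factor of at most two, and jobs of $R$ are not exchanged. So every pair containing a job of $R$ still costs at least half as much as before. Each pair contains at most two jobs of $R$, so the deletion saves at least $\frac14\sum_{j\in R}c_j$.

Let $X$ be the pair cost between different windows in the partial schedule. By Lemmas 3 and 6(a), the final cost is at most
$$\sum_W\mathrm{cost}(\sigma_W)+\sum_{j\text{ huge}}(K_{jj}+4\bar c_j)+X+\sum_{j\text{ active, grouped}}s_j+\sum_{j\in R}\Big(4\tilde c_j-\frac{c_j}4\Big).$$
By Lemma 5 and (7), the first two sums have expectation at most $(1+O(\delta^2))\mathrm{OPT}$. By Lemma 9 and (6), $\mathbb EX=O(\delta^2)\mathrm{OPT}$. Crowded jobs contribute negatively to the last sum. Lemmas 5, 6(b) and 9 therefore bound the expectation of the last two sums by $38\delta\cdot O(\delta\log^2(1/\delta))\,\mathrm{OPT}$. ∎

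## 3 Hardness Results

Both reductions use an intermediate problem. In a *class instance*, the jobs are partitioned into cliques and, separately, into classes. Class $x$ has a rational multiplier $d_x>0$, and job $j$ has a rational size $e_j\in(0,1]$. Let $L_{xi}$ be the total size of the jobs of class $x$ on machine $i$. The *value* of a feasible assignment is
$$\sum_x\frac{d_x}2\Big(\sum_{j\in x}e_j^2+\sum_iL_{xi}^2\Big).$$

**Lemma 10.** *Given a class instance and a rational $\varepsilon>0$, we can compute in polynomial time rational processing times and weights such that the cost of every feasible assignment differs from its value by at most $\varepsilon$.*

*Proof.* Number the classes $1,2,\dots$, and let $B=\lceil n^2\max_xd_x/\varepsilon\rceil$. For $j$ in class $x$, put $p_j=e_jB^x$ and $w_j=d_xe_jB^{-x}$. Inside class $x$ we have $K_{jk}=d_xe_je_k$. Between different classes we have $K_{jk}\le\max_xd_x/B$. The claim follows from (1). ∎

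Scaling to integers preserves ratios, so it suffices to prove gaps for class instances.

Each of our classes has, for some integer $s$ and some $\theta\in(0,1)$, exactly $m-s$ *unit jobs* of size $1$, together with *fillers* of total size $\theta s$. In any assignment we can choose a set $H_x$ of $s$ machines that hold no unit job of class $x$. We call them the *holes* of $x$. Let $X_x$ be the total size of its fillers outside $H_x$. Put $L^*_{xi}=\theta$ for $i\in H_x$ and $L^*_{xi}=1$ otherwise. Expanding the squares around $L^*$ gives
$$\frac12\sum_iL_{xi}^2=\frac{m-s+s\theta^2}2+(1-\theta)X_x+\frac12\sum_i(L_{xi}-L^*_{xi})^2. \tag{11}$$
So a class pays for every filler that misses its holes. A clique that contains fillers of two classes pushes their holes apart.

**Theorem 11.** *There is an absolute constant $c>0$ such that, for all fixed $2\le q\le m$, it is NP-hard to approximate $Pm|\text{cliques}|\sum w_jC_j$ with cliques of at most $q$ jobs within a factor of $1+c(q/m)^2$.*

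*Proof.* Let $G$ be a graph without isolated vertices, with positive edge weights that sum to $1$. Let $\kappa\ge1/2$ be the weight of a maximum cut. There are absolute constants $0<\gamma_1<\gamma_2$ such that distinguishing $1-\kappa\le\gamma_1$ from $1-\kappa\ge\gamma_2$ is NP-hard [9]. Let $\pi(x)$ be half the weighted degree of $x$, so that $\pi$ is a probability distribution. Put
$$s=\lfloor(q+1)/3\rfloor,\qquad t=\lfloor m/(2s)\rfloor,\qquad r=m-2st.$$
Then $s\ge q/4$ and $t\ge1$, and both $2s$ and $s+r$ are at most $3s-1\le q$.

*An overlap problem.* Build a weighted graph $G'$ from $t$ copies of $G$. Join any two vertices $x,y$ of different copies by an edge of weight $8\pi(x)\pi(y)$. Give all these vertices the *demand* $s_x=s$. If $r>0$, add a vertex $o$ of demand $r$, and join it to every other vertex $x$ with weight $\pi(x)$. The edge weights $\omega_{xy}$ of $G'$ sum to at most $t+4t(t-1)+t\le4t^2$.

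Let $\Omega$ be the minimum of $\sum_{xy}\omega_{xy}|H_x\cap H_y|$ over all choices of machine sets with $|H_x|=s_x$. We claim that
$$\Omega=st(1-\kappa). \tag{12}$$
For the upper bound, give each copy $2s$ machines of its own, with $s$ for each side of a maximum cut. Give the remaining $r$ machines to $o$.

For the lower bound, fix a machine $i$ and let $U=\{x:i\in H_x\}$. Let $\beta_1\ge\dots\ge\beta_t$ be the $\pi$-measures of $U$ in the copies, and let $\beta$ be their sum. If $o\in U$, then $U$ spans weight at least $\beta$.

If $o\notin U$, then $U$ spans weight at least $\beta-\kappa/2$. This is trivial for $\beta\le1/4$, so let $\beta>1/4$. Counting degrees shows that $U$ spans at least $\beta_1-\kappa/2$ inside the first copy. Between the copies it spans
$$4\sum_a\beta_a(\beta-\beta_a)\ge4\beta(\beta-\beta_1)\ge\beta-\beta_1.$$
Over all machines, the values $\beta$ add up to $st$, and exactly $2st$ machines have $o\notin U$. Summing proves (12).

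*The class instance.* Fix a rational $\theta\in(0,1)$ with $(1-\theta)\gamma_2>\gamma_1$. Each vertex $x$ of $G'$ becomes a class whose multiplier $d_x$ is its weighted degree. The class has $m-s_x$ unit jobs without mates. For each incident edge $xy$, it has $s_x$ fillers of size $\theta\omega_{xy}/d_x$. The $s_x+s_y\le q$ fillers of an edge form a clique. Put
$$B_0=\sum_x\frac{d_x}2\Big(\sum_{j\in x}e_j^2+m-s_x+s_x\theta^2\Big)\le m\sum_xd_x\le8mt^2.$$
We show that the optimal value lies between $B_0+\theta(1-\theta)\Omega$ and $B_0+\theta\Omega$.

In a feasible assignment, the fillers of an edge $xy$ occupy $s_x+s_y$ distinct machines. At least $|H_x\cap H_y|$ of them therefore lie outside $H_x\cup H_y$. Hence $\sum_xd_xX_x\ge\theta\Omega$, and (11) gives the lower bound.

Conversely, take sets $H_x$ that attain $\Omega$. Put one unit job of $x$ on each machine outside $H_x$. For an edge $xy$, put the fillers of $x$ on $H_x$, and put those of $y$ on $H_y\setminus H_x$ as far as possible. The remaining $|H_x\cap H_y|$ fillers fit outside $H_x\cup H_y$, because $s_x+s_y\le m$. Now $\sum_xd_xX_x=\theta\Omega$. Each machine gets at most one filler per edge, so $|L_{xi}-L^*_{xi}|\le\theta$. Moreover, $\sum_i|L_{xi}-L^*_{xi}|=2X_x$. The last term of (11) is thus at most $\theta X_x$, which gives the upper bound.

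*The gap.* Let $c_0=\theta((1-\theta)\gamma_2-\gamma_1)>0$. If $1-\kappa\le\gamma_1$, the optimal value is at most $B_0+\theta\gamma_1st\le9mt^2$. If $1-\kappa\ge\gamma_2$, it is at least $B_0+\theta\gamma_1st+c_0st$. Since $t\le m/(2s)$, the relative gap is at least
$$\frac{c_0s}{9mt}\ge\frac{2c_0s^2}{9m^2}\ge\frac{c_0}{72}\Big(\frac qm\Big)^2.$$
By Lemma 10, any positive $c<c_0/72$ works. ∎

The case $q=m=2$ rules out a PTAS on two machines. The case $q=2$, $m=\lceil2/\delta\rceil$ gives the lower bound $1+\Omega(\delta^2)$ that nearly matches Theorem 2. For cliques that fill all machines, we can give an explicit constant.

**Theorem 12.** *It is NP-hard to approximate $P4|\text{cliques}|\sum w_jC_j$ within any constant factor below $33/32$.*

*Proof.* Consider systems of equations $z_az_bz_c=\pm1$, each in three distinct variables with values $\pm1$. Håstad [9] proved that, for every $\varepsilon>0$, it is NP-hard to distinguish whether at least a $1-\varepsilon$ fraction or at most a $1/2+\varepsilon$ fraction of the equations can be satisfied.

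We first make the system tripartite. Take three copies of the variable set, called *parts*. Replace each equation by its six versions that use one variable from each part. This preserves the first case.

For the second case, define the *bias* of an assignment as the satisfied fraction minus the violated fraction. The bias $P(z)$ of the old system is a multilinear cubic form. As it is odd, $|P|\le2\varepsilon$ on the whole cube with entries in $[-1,1]$. With independent uniform signs $b_1,b_2,b_3$, the bias of the new system is
$$\tfrac16\,\mathbb E\big[b_1b_2b_3\,P(b_1z+b_2z'+b_3z'')\big]\le9\varepsilon.$$
So every assignment violates at least a $1/2-5\varepsilon$ fraction of the new equations.

*The class instance.* Write each equation as four clauses of three literals, one for each violating assignment. Let $N$ be the number of clauses. Each literal $x$ becomes a class whose multiplier $d_x$ is the number of clauses containing it, so $\sum_xd_x=3N$. By repeating the system we ensure $d_x\ge1/\varepsilon$.

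Each class has two unit jobs, and the four unit jobs of $x$ and $\bar x$ form a clique. Each clause gives three cliques of four fillers. Every such clique has one filler for each literal of the clause, and a second filler for one of them, a different literal in each clique. Class $x$ thus has $4d_x$ fillers, and we give them size $1/(4d_x)$.

Now (11) applies with $s=2$ and $\theta=1/2$. The value of class $x$, divided by $d_x$, is
$$\frac94+O(\varepsilon)+\frac{X_x}2+\frac12\sum_i(L_{xi}-L^*_{xi})^2. \tag{13}$$
In a feasible assignment, $H_x$ and $H_{\bar x}$ partition the machines. So each machine $i$ defines a truth assignment, in which $x$ is true exactly if $i\in H_x$.

*Almost satisfiable systems.* Give one machine a good assignment. Give the other machines the three assignments obtained from it by negating two of the three parts. Every literal is then true on exactly two machines, and we place the unit jobs accordingly.

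A satisfied equation sees all four of its solutions. So each of its clauses has the truth patterns $100$, $010$, $001$ and $111$. In each clique of the clause, put one filler of each literal on the machine where only that literal is true. Put the extra filler on the fourth machine. Each literal thereby gets three fillers on one hole and one on the other. In the second clause of the equation that contains this literal, the other two literals are negated, so the roles of the holes are reversed. Hence a satisfied equation loads both holes equally and places nothing outside them.

Place the fillers of violated equations in any feasible way. They form at most an $\varepsilon$ fraction of all fillers, so $\sum_xd_x\sum_i|L_{xi}-L^*_{xi}|=O(\varepsilon N)$. Each deviation is at most $1$. By (13), the value is at most $3N(9/4+O(\varepsilon))$.

*Systems far from satisfiable.* Each machine falsifies at least $(1/8-O(\varepsilon))N$ clauses. Each of the three cliques of such a clause has a filler on this machine, and that filler misses its holes. Every such filler contributes $1/4$ to $\sum_xd_xX_x$. Summing over the four machines gives
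$$\sum_xd_xX_x\ge3N\big(1/8-O(\varepsilon)\big).$$
The deviations $L_{xi}-L^*_{xi}$ sum to $-X_x$ on the two holes and to $X_x$ on the other two machines. So the last term of (13) is at least $X_x^2/2$. By convexity, the value is at least
$$3N\Big(\frac94+\frac1{16}+\frac1{128}-O(\varepsilon)\Big)=3N\Big(\frac{33}{32}\cdot\frac94-O(\varepsilon)\Big).$$
Choosing $\varepsilon$ small and applying Lemma 10 completes the proof. ∎

## 4 Open Problems

Theorems 2 and 11 differ by a factor of $\log^2(2/\delta)$ in the error term. This factor arises only in Lemma 6, and we do not know whether it is necessary. For cliques of unrestricted size, the best ratio lies between $33/32$ and the bound $3/2$ from (3), and neither end is known to be tight. Finally, our reductions use exponentially large processing times and weights. We have not determined the approximability of instances in which these numbers are polynomially bounded.
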